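\documentclass[a4paper,envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\dur}{Dur}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\down}{down}
\DeclareMathOperator{\up}{up}
\newcommand{\nats}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\CA}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Cost of Simulating Three Clocks by Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Reachability is PSPACE-complete for both two-clock and three-clock timed
automata. We study how far this equivalence extends, for diagonal-free automata
with silent edges. We give a three-clock automaton, with a constant number of
edges and $(m+2)$-bit constants, such that every two-clock automaton with
$2^{o(m)}$ locations and edges that accepts the same untimed words of length
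$2^m$ needs constants with $\Omega(m^2)$ bits. A polynomial-size construction
matches this bound. We also show that comparing the durations of accepting
runs, which is coNEXPTIME-complete for three clocks, is PSPACE-complete for two.
\end{abstract}

\section{Introduction}

Timed automata~\cite{AD94} model real-time systems by adding clocks to a finite
automaton. The number of clocks is their most important resource, and it is
usually judged by its effect on the \emph{reachability} problem. Alur and Dill
proved that reachability is PSPACE-complete~\cite{AD94}, and Courcoubetis and
Yannakakis proved that three clocks are enough for hardness~\cite{CY92}. With
one clock the problem is NLOGSPACE-complete~\cite{LMS04}.

Fearnley and Jurdzi\'nski settled the remaining case~\cite{FJ13}. Haase et al.\
had shown that two clocks correspond to one bounded counter~\cite{HOW12}, and
Fearnley and Jurdzi\'nski proved that reachability with one bounded counter is
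PSPACE-complete. Chen et al.\ have recently shown that this holds even with a
single location~\cite{CFF}. As far as reachability is concerned, two clocks are
therefore as good as any number.

The hardness proofs, however, are of two different kinds. With three clocks one
can follow a space-bounded machine step by step, for as long as it runs, and an
$m$-bit tape needs only $O(m)$-bit constants. The proofs for two clocks start
from quantified boolean formulas. They preserve only a yes or no answer, and
they inherit the quadratic cost of Savitch's construction~\cite{Sav70}, which
is how a machine is turned into a formula. They take this route because they
use the counter as a \emph{counter stack}, in which a block of bits can be
tested only when all higher blocks are known. It is natural to ask whether a
better use of two clocks would give a simulation like the one for three.

\paragraph{\bf Our contribution.}

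We show that it would not, and we determine what such a simulation costs. We
consider diagonal-free timed automata with silent edges, and we compare their
untimed languages. The \emph{control size} of an automaton is its number of
locations and edges, and its \emph{width} is the number of bits in its largest
constant. Our hard example is the language $Q_m$ of a queue that holds $m$
bits. Three clocks accept it with constant control size and width at most $m+2$.

Our main result is an unconditional lower bound (Theorem~\ref{thm:lower}). A
two-clock automaton of control size $2^{o(m)}$ that agrees with $Q_m$ on the
words of length $2^m$ must have width at least $(\frac12 - o(1))\,m^2$. Some
restriction on the control size is needed, because $Q_m$ is accepted by a finite
automaton with $2^m$ states. The bound applies to simulations that preserve
words, and not to arbitrary reductions between decision problems.

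We then give a matching construction (Theorem~\ref{thm:upper}). Two clocks can
simulate $2^h$ steps of any $m$-bit machine with polynomial control size and
width $hm + O(h + g)$, where $g$ bounds the size of the circuits that describe a
step. So, for automata of subexponential control size, each doubling of the
horizon costs $m$ more bits in the case of the queue. More precisely, if $h =
o(m)$ and $h/\log m \to \infty$, then the optimal width for words of length up
to $2^h$ is $(1 \pm o(1))\,hm$.

Finally, we remove the horizon. A two-clock automaton that accepts exactly $Q_m$
has exponential control size, whatever its width (Theorem~\ref{thm:exact}). The
same argument yields a natural problem whose complexity does depend on the third
clock. Comparing the sets of durations of accepting runs is the problem behind
execution-time opacity. It lies in coNEXPTIME~\cite{ALM23}, and D\'epernet and
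Lefaucheux have shown that this is tight for general timed
automata~\cite{DL26}. We check that three clocks suffice for hardness, and we
prove that with two clocks the problem is PSPACE-complete
(Theorem~\ref{thm:dur}).

\paragraph{\bf Related techniques.}

Savitch's construction is known to be optimal for monotone formulas, by work of
Karchmer and Wigderson~\cite{KW90}, and for regular expressions, by work of
Gruber and Johannsen~\cite{GJ08}. Our lower bound cuts a word at logarithmically
many nested positions, as in the decomposition of Hrube\v{s} and
Yehudayoff~\cite{HY11}, which Cseresnyes and Seiwert applied to regular
expressions~\cite{CS22}. There, the cuts are supplied by a syntax tree, and no
information crosses them. A counter automaton has no such tree, and its counter
crosses every cut, so our work lies in choosing cuts for which this does little
harm. Shifting parts of a run up or down is a standard tool for one-counter
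automata, see for example~\cite{GH20}.

\section{Timed automata and bounded counter automata}

\paragraph{\bf Timed automata.}

A timed automaton $\A$ has finite sets of clocks, locations, and edges. One
location is initial, and some are final. An edge joins two locations, and it
carries a label in $\Sigma \cup \{\eps\}$, a guard, and a set of clocks to be
reset. A guard requires each clock to lie in an interval with endpoints in
$\nats \cup \{\infty\}$, and each end may be open or closed. A run starts in the
initial location with all clocks at $0$. Each step lets a non-negative real
amount of time pass, and then takes an edge whose guard holds. A run is
accepting if it ends in a final location.

We write $L(\A) \subseteq \Sigma^*$ for the set of words read by accepting runs,
and $\dur(\A)$ for the set of their total durations. Constants are written in
binary, and logarithms are to base~$2$ unless stated otherwise.

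\paragraph{\bf Bounded counter automata.}

A bounded $d$-counter automaton $\CA$ has a bound $b \ge 1$ and a finite set of
locations, some of which are final. Each location $q$ has a \emph{box}, which is
a product of $d$ integer intervals contained in $[0,b]$. When $d = 1$ we write
the box as $[\lo(q), \hi(q)]$. A \emph{state} is a pair $(q,c)$ with $c$ in the
box of $q$, and one state is initial. A transition $(q,a,p,q')$, where $a \in
\Sigma \cup \{\eps\}$ and $p \in [-b,b]^d$, leads from $(q,c)$ to $(q',c+p)$
whenever both are states. Runs start in the initial state, and $L(\CA)$ is the
set of words read by runs that end in a final location. When $d=1$, the
\emph{gain} of a run is the sum of its positive updates.

In~\cite{FJ13} the tests are placed on transitions. Such a test can be replaced
by an extra location with a suitable box, so our lower bounds also apply to that
model if we count both locations and transitions.

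The next two lemmas are versions of the reductions of Haase et
al.~\cite{HOW12}. We need to keep track of words, durations, and widths, so we
prove them in Appendices~\ref{app:c2t} and~\ref{app:t2c}.

\begin{lemma}
\label{lem:c2t}
Let $d \in \{1,2\}$, and let $\CA$ be a bounded $d$-counter automaton with
bound~$b$, with $n$ locations and transitions, and whose counters start at $0$.
We can construct, in polynomial time, a $(d+1)$-clock timed automaton $\A$ of
control size $O(n)$, with constants at most $2b$, such that $L(\A) = L(\CA)$ and
\begin{equation*}
\dur(\A) = \{ bj \; : \; \CA \text{ has an accepting run with $j$ transitions}\}.
\end{equation*}
\end{lemma}

\begin{lemma}
\label{lem:t2c}
Let $\A$ be a two-clock timed automaton of control size $n$, with constants at
most $M$. There is a bounded one-counter automaton $\CA$, with $O(n^3)$
locations and bound $2M+2$, such that $L(\CA) = L(\A)$. Its final locations can
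be split into sets $F_0$ and $F_1$ so that, for every $N \in \nats$:
\begin{itemize}
\item $N \in \dur(\A)$ if and only if some run of gain $N$ ends in $F_0$.
\item $\dur(\A)$ meets $(N,N+1)$ if and only if some run of gain $N$ ends in $F_1$.
\end{itemize}
\end{lemma}

\section{Queue languages}

Consider a queue that initially holds $m$ zeros. In each step, one bit enters
the queue and the oldest bit leaves it. Formally, let $\Sigma = \{0,1\}^2$. The
language $Q_m$ consists of the words $(u_1,v_1) \dots (u_T,v_T)$, of any length
$T$, such that
\begin{equation*}
v_t = 0 \text{ for } t \le m, \qquad\qquad v_t = u_{t-m} \text{ for } t > m.
\end{equation*}
We call $u_1 \dots u_T$ the \emph{input} of the word. A word of $Q_m$ is
determined by its input, and every input occurs, so $Q_m$ has exactly $2^T$
words of length~$T$.

\begin{lemma}
\label{lem:three}
$Q_m$ is the language of a three-clock timed automaton of control size $O(1)$
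and width at most $m+2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:c2t}, it is enough to give a two-counter automaton with bound
$2^m$ and $O(1)$ transitions. In its main location, which is initial and final,
the first counter holds the queue, with the oldest bit being most significant,
and the second counter is $0$. On reading $(u,v)$, the automaton subtracts $v
\cdot 2^{m-1}$ from the first counter, and tests that the result is less than
$2^{m-1}$. It repeats the update $(-1,+2)$ until the first counter is $0$, and
then repeats $(+1,-1)$ until the second counter is $0$. Finally, it adds $u$ to
the first counter and returns to the main location.
\qed
\end{proof}

\section{Outline Of The Lower Bound}

Suppose that a one-counter automaton with $s$ locations and bound $b$ accepts
$Q_m$. If two accepting runs are in the same state after $t$ letters, then we
can cut them there and swap their suffixes, so their queues must agree at that
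point. This gives roughly $\log b \ge m - \log s$. Cutting in $k$ places makes
the words agree on $km$ bits. But if we insist on equal counter values at every
cut, then we spend $k \log b$ bits, and we learn nothing new.

\paragraph{\bf Approximate cuts.}

We will instead allow the counter values to differ, and shift the pieces so that
they fit together. A piece can be shifted by any amount up to its \emph{margin},
which is its least distance from the ends of the boxes.

We place the first cut where the margin is smallest. We then move to the longer
side of that cut, place the second cut where the margin is smallest on that
side, and so on. The margins at the cuts satisfy $\mu_1 \le \mu_2 \le \dots \le
\mu_k$. Suppose that two runs $\rho$ and $\rho'$ are cut at the same positions,
and let $e_j$ be the difference between their counter values at the $j$th cut.
Table~\ref{tbl:splice} shows what happens when we alternate between them, for
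three cuts at positions $t_1 < t_3 < t_2$.

\begin{table}
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{l | c | c | c}
Piece & Taken from & Shift & Margin is at least \\ \hline
start to $t_1$ & $\rho$ & $0$ & $0$ \\
$t_1$ to $t_3$ & $\rho'$ & $e_1$ & $\mu'_1$ \\
$t_3$ to $t_2$ & $\rho$ & $e_1 - e_3$ & $\mu_2$ \\
$t_2$ to end & $\rho'$ & $e_1 - e_3 + e_2$ & $0$
\end{tabular}
\end{center}
\caption{Splicing two runs at three cuts.}
\label{tbl:splice}
\end{table}

\paragraph{\bf What must the two runs share?}

We ask for the last shift to be exactly $0$. This is a single equation, so it
costs about $\log b$ bits. It also turns the third shift into $-e_2$, and now
every shift involves only cuts whose margins are no larger than the margin of
the piece. It is therefore enough for $e_j$ to be a small \emph{fraction} of
$\mu_j$, which costs only about $\log \log b$ bits for each cut. We pay $\log b$
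once, and we still force the two words to agree on $km$ bits.

\section{Formal Definition and Proof}

Fix integers $1 \le k \le m$ and $T \ge m2^k$. Let $\CA$ be a bounded
one-counter automaton, with $s$ locations and bound $b$, such that $L(\CA) \cap
\Sigma^T = Q_m \cap \Sigma^T$. We assume nothing about words of other lengths,
or about the number of transitions. For each word in $Q_m \cap \Sigma^T$ we fix
one accepting run. The \emph{position} of a state in a run is the number of
letters read before it. The \emph{margin} of a state $(q,c)$ is $\min(c -
\lo(q), \hi(q) - c)$.

\paragraph{\bf Cuts.}

For $1 \le j \le k$ let $\lambda_j = m2^{k-j+1} - 2m$. Note that $\lambda_k = 0$
and $\lambda_j = 2\lambda_{j+1} + 2m$. Given a run, we define intervals of
positions $I_1 \supseteq \dots \supseteq I_k$, starting from $I_1 = [m, m +
\lambda_1]$. Suppose that $I_j = [\alpha, \alpha + \lambda_j]$ has been defined.
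\begin{itemize}
\item \emph{Cut $j$} is the first state of least margin among the states of the
run whose position is in $I_j$. We denote its position by $t_j$, its location by
$q_j$, its counter value by $c_j$, and its margin by $\mu_j$.
\item Let $j < k$. If $t_j \ge \alpha + \lambda_j/2$, then $I_{j+1} = [\alpha,
\alpha + \lambda_{j+1}]$. Otherwise, $I_{j+1} = [\alpha + \lambda_j -
\lambda_{j+1}, \alpha + \lambda_j]$.
\end{itemize}
The interval $I_{j+1}$ lies on one side of $t_j$, at distance at least $m$ from
it. Moreover, $I_1 \subseteq [m, T-m]$. Hence the positions $0, t_1, \dots, t_k,
T$ are at distance at least $m$ from each other. Since the intervals are nested,
we have $\mu_1 \le \dots \le \mu_k$. Let $\pi$ be the permutation for which
$t_{\pi(1)} < \dots < t_{\pi(k)}$.

\paragraph{\bf Signatures.}

The \emph{class} of a margin $\mu$ is $0$ if $\mu = 0$, and it is $1 + \lfloor
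\log_{1+1/k} \mu \rfloor$ otherwise. If $\mu$ and $\mu'$ have the same class,
then $|\mu - \mu'| \le \min(\mu,\mu')/k$. Since $(1+1/k)^k \ge 2$, there are at
most $2 + k \log b$ classes.

\begin{definition}[Signature]
The signature of a run consists of:
\begin{itemize}
\item The positions $t_1, \dots, t_k$.
\item For each $j$, the location $q_j$, the class of $\mu_j$, and one bit that
says whether $\mu_j = c_j - \lo(q_j)$.
\item The exact value of $\sum_{i=1}^k (-1)^{i-1} c_{\pi(i)}$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:splice}
If two of the fixed runs have the same signature, then their inputs agree at all
indices in $[t_j - m + 1, t_j]$, for every $j$.
\end{lemma}
\begin{proof}
Call the runs $\rho$ and $\rho'$, and use primes for the data of $\rho'$. Let
$e_j = c_j - c'_j$ and $\eta_j = \min(\mu_j, \mu'_j)$. We have $\eta_1 \le \dots
\le \eta_k$. The margins $\mu_j$ and $\mu'_j$ are measured from the same end of
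the same box, so $|e_j| = |\mu_j - \mu'_j| \le \eta_j/k$. Therefore:
\begin{equation}
\label{eq:errors}
|e_1| + \dots + |e_j| \le \eta_j \qquad \text{for all } j.
\end{equation}

The cuts divide each run into pieces, which we number $0$ through $k$ from left
to right. Take the even pieces from $\rho$ and the odd pieces from $\rho'$, and
add
\begin{equation*}
\sigma_i = \sum_{h=1}^{i} (-1)^{h-1} e_{\pi(h)}
\end{equation*}
to every counter value in piece $i$. These shifts are chosen so that each piece
starts with the location and counter value with which the previous one ends. We
have $\sigma_0 = 0$, and the last part of the signature gives $\sigma_k = 0$.

We must show that piece $i$ stays inside the boxes when $0 < i < k$. Let $j =
\min(\pi(i), \pi(i+1))$. Both ends of the piece have positions in $I_j$, so,
before the shift, all of its states have margin at least $\eta_j$. Thus, it is
enough to show that $|\sigma_i| \le \eta_j$. Recall that the cuts numbered above
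$j$ all lie on the same side of $t_j$.
\begin{itemize}
\item If $j = \pi(i)$, then cut $\pi(i+1)$ shows that they lie to the right. So
$\pi(1), \dots, \pi(i)$ are all at most $j$, and~\eqref{eq:errors} gives
$|\sigma_i| \le \eta_j$.
\item If $j = \pi(i+1)$, then they lie to the left. So $\pi(i+1), \dots, \pi(k)$
are all at most~$j$, and~\eqref{eq:errors} gives $|\sigma_i| = |\sigma_k -
\sigma_i| \le \eta_j$.
\end{itemize}

We have built an accepting run. It reads a word of length $T$, which must
therefore be in $Q_m$. In this word, the $m$ letters before a cut come from one
of the two original words, and the $m$ letters after it come from the other.
Suppose, by symmetry, that the letters before cut $j$ come from $\rho$. For $1
\le i \le m$ we get $u_{t_j - m + i} = v'_{t_j + i} = u'_{t_j - m + i}$.
\qed
\end{proof}

\paragraph{\bf Counting.}

It remains to compare the number of signatures with the number of words.

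\begin{lemma}
\label{lem:count}
We have $\log b \ge k\,(m - k/2 - \log s - 4 \log m - 5)$.
\end{lemma}
\begin{proof}
The $k$ intervals in Lemma~\ref{lem:splice} are disjoint, so at most $2^{T-km}$
of the $2^T$ words share a signature. Hence there are at least $2^{km}$
signatures.

The interval $I_j$ is determined by $t_1, \dots, t_{j-1}$, and it contains at
most $m2^{k-j+1}$ positions. So there are at most $m^k 2^{k(k+1)/2}$ choices for
the positions. The alternating sum takes at most $kb + 1 \le 2^k b$ values. It
follows that:
\begin{equation*}
2^{km} \le m^k \, 2^{k(k+1)/2} \cdot \bigl(2s(2 + k \log b)\bigr)^k \cdot 2^k b.
\end{equation*}
If $\log b \ge km$ then there is nothing to prove. Otherwise $2 + k\log b \le
3m^3$, and taking logarithms gives $\log b \ge k(m - k/2 - \log s - 4\log m -
3/2 - \log 6)$.
\qed
\end{proof}

Applying Lemma~\ref{lem:t2c} to a timed automaton of control size $n$ and width
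$w$ gives $s = O(n^3)$ and $\log b \le w+1$. This proves our main theorem.

\begin{theorem}
\label{thm:lower}
There is a constant $\kappa$ such that the following holds for all $1 \le k \le
m$ and $T \ge m2^k$. If $\B$ is a two-clock timed automaton of control size $n$
with $L(\B) \cap \Sigma^T = Q_m \cap \Sigma^T$, then the width of $\B$ is at least
\begin{equation*}
k\,(m - k/2 - 3\log n - 4 \log m - \kappa).
\end{equation*}
\end{theorem}

\section{A Matching Construction}

\paragraph{\bf Machines.}

An \emph{$m$-bit machine} has an initial state in $\{0,1\}^m$ and a list of
\emph{rules}, some of which are final. A rule is a pair $(a,C)$, where $a$ is a
letter or $\eps$, and $C$ is a circuit of NAND gates with $2m$ inputs. It allows
a step from $X$ to $Y$, reading $a$, whenever $C(X,Y) = 1$. A run is accepting
if its last step uses a final rule. We identify states with numbers in
$[0,2^m-1]$. To check a step, we use a standard reduction to subset-sum.

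\begin{lemma}
\label{lem:sum}
Let $C$ have $g$ gates, and let $r = 2m+2g$. We can compute, in polynomial time,
natural numbers $\alpha_1, \dots, \alpha_r$ and $S$, with $\sum_i \alpha_i <
8^{g+1}$ and $S < 8^{g+1}$, such that $C(X,Y) = 1$ if and only if the bits of
$X$ and $Y$ extend to some $\xi \in \{0,1\}^r$ with $\sum_i \alpha_i \xi_i = S$.
\end{lemma}
\begin{proof}
A bit $o$ is the NAND of bits $i_1$ and $i_2$ if and only if $i_1 + i_2 + 2o + e
= 3$ for some bit $e$. Write this equation for each gate, and add an equation
saying that the output is $1$. No side of an equation can exceed $5$, so we can
combine the $g+1$ equations into one by using them as digits in base $8$.
\qed
\end{proof}

\paragraph{\bf The automaton.}

Fix $k \ge 1$ and a machine whose circuits have at most $g$ gates. The automaton
will guess $2^k$ steps $(X_t,Y_t)$, and it must check that $Y_t = X_{t+1}$. We
use the counter stack of~\cite{FJ13} to postpone these checks. Let $\nu(t)$ be
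the exponent of the largest power of $2$ that divides $t$. The check for $t$ is
stored at depth $\nu(t)$, and it is carried out $2^{\nu(t)}$ steps later. This
schedule is Savitch's recursion~\cite{Sav70}, read from left to right.

We split the counter into the following fields, starting from the most
significant:
\begin{equation*}
z, \; f_0, \; d_0, \; f_1, \; d_1, \; \dots, \; f_{k-1}, \; d_{k-1}.
\end{equation*}
The field $z$ has $3g+3$ bits, each $f_h$ has one bit, and each $d_h$ has $m+2$
bits. All fields start at $0$. An equality test on an initial segment of this
list is an interval test on the counter, so it can be implemented by a box.

The automaton has an initial location $p_*$ and locations $p_0, \dots, p_k$, of
which only $p_k$ is final. For each $i \in \{*, 0, \dots, k-1\}$, each $j \in
[0,k]$, and each rule $(a,C)$, which must be final if $j = k$, there is a
\emph{pass} from $p_i$ to $p_j$ that does the following.
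\begin{enumerate}
\item It chooses the bits of $\xi$, including those of $X$ and $Y$, using one
$\eps$-transition per bit. In total, these transitions add $\sum_l \alpha_l
\xi_l$ to $z$, add $2^m - 1 - X$ to $d_i$, and add $Y$ to $d_j$. If $i = *$,
then $X$ is forced to be the initial state, and the second addition is omitted.
If $j = k$, then the third addition is omitted.
\item It tests that $z = S$, that $f_h = 1$ and $d_h = 2^m - 1$ for all $h < j$,
and, if $j<k$, that $f_j = 0$.
\item It reads $a$, and subtracts the tested values so that the tested fields
become~$0$. If $j < k$, then it also adds $1$ to $f_j$.
\end{enumerate}
We write $X_t$ and $Y_t$ for the states chosen in the $t$th pass of a run.

\begin{lemma}
\label{lem:invariant}
After $t$ passes, where $1 \le t < 2^k$, the location is $p_{\nu(t)}$, we have
$z = 0$, and $f_{k-1} \dots f_0$ is the binary expansion of $t$. Furthermore:
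\begin{itemize}
\item If $f_h = 0$ then $d_h = 0$.
\item If $h = \nu(t)$ then $d_h = Y_t$.
\item If $f_h = 1$ and $h > \nu(t)$, then $d_h = Y_n + 2^m - 1 - X_{n+1}$, where
$n = 2^h \lfloor t/2^h \rfloor$.
\end{itemize}
Pass $t+1$ succeeds if and only if it leads to $p_{\nu(t+1)}$, its subset-sum
equation holds, and $Y_n = X_{n+1}$ for every $n = t + 1 - 2^h$ with $h <
\nu(t+1)$.
\end{lemma}
\begin{proof}
The first pass must lead to $p_0$, because $f_0 = 0$, and so the description is
correct for $t = 1$. Suppose that it is correct for $t$. During pass $t+1$, no
field $d_h$ exceeds $3(2^m-1)$, and $z$ stays below $8^{g+1}$, so no field
overflows.

The tests on the fields $f_h$ hold if and only if $j$ is the lowest zero bit of
$t$, which means that $j = \nu(t+1)$. In that case, after step~1, the formula in
the third item holds for every $h$ with $f_h = 1$, including $h = \nu(t)$. For
$h < j$ we have $n = t+1-2^h$, and the test on $d_h$ says that $Y_n = X_{n+1}$.
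This proves the last claim. If $t + 1 < 2^k$, then step~3 increments the binary
expansion, clears $d_h$ for $h<j$, and leaves $d_j = Y_{t+1}$. For $h > j$ the
value of $n$ is the same for $t$ and $t+1$. So the description is correct for
$t+1$.
\qed
\end{proof}

Thus, every accepting run has exactly $2^k$ passes. Each $n \in [1, 2^k-1]$ has
its equation $Y_n = X_{n+1}$ checked in pass $n + 2^{\nu(n)} \le 2^k$, so these
passes form an accepting run of the machine. Conversely, by
Lemma~\ref{lem:invariant}, every accepting run of the machine with $2^k$ steps
passes all of the tests. Applying Lemma~\ref{lem:c2t} gives the following
theorem.

\begin{theorem}
\label{thm:upper}
Given an $m$-bit machine whose circuits have at most $g$ gates, and $k \ge 1$ in
unary, we can construct in polynomial time a two-clock timed automaton, of width
at most $k(m+3) + 3g + 4$, that accepts exactly the words read by the accepting
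runs of the machine with $2^k$ steps.
\end{theorem}

\begin{corollary}
\label{cor:general}
Fix the number of clocks. Let $\A$ be a timed automaton of control size $n$ and
width $w$, and let $\ell = w + \lceil \log n \rceil$. Given $\A$, and $h$ in
unary, we can construct in polynomial time a two-clock timed automaton of width
$O(\ell(\ell+h))$ that agrees with $L(\A)$ on all words of length at most $2^h$.
\end{corollary}
\begin{proof}
The region automaton of $\A$~\cite{AD94} is an $m$-bit machine with $m =
O(\ell)$. A state lists a location, the capped integer parts of the clocks, and
the order of their fractional parts together with $0$. We use a rule for each
edge, an $\eps$-rule for the time successor, a final $\eps$-rule for each final
location, and an idle $\eps$-rule. Each rule makes a constant number of
comparisons and increments, so $g = O(\ell)$. A word of $L(\A)$ of length at
most $2^h$ has an accepting run with no $\eps$-cycles. This run has at most
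$(2^h+1)2^m$ steps, and it can be padded with idle steps. So we can take $k = h +
m + 1$.
\qed
\end{proof}

The queue is an $m$-bit machine with one rule for each letter and an idle
$\eps$-rule, where all rules are final and $g = O(m)$. So
Theorem~\ref{thm:upper}, with $k = h$, handles all words of length at most $2^h$
in width $hm + O(h+m)$. We compare this with Theorem~\ref{thm:lower} for $T =
2^h$ and $k = h - \lceil \log m \rceil$.

\begin{corollary}
\label{cor:tight}
Consider two-clock timed automata of control size $2^{o(m)}$ that agree with
$Q_m$ on all words of length at most $2^h$.
\begin{itemize}
\item If $h = m$, then width $(\frac12 - o(1))\,m^2$ is necessary, and width
$(1+o(1))\,m^2$ is sufficient.
\item If $h = o(m)$ and $h/\log m \to \infty$, then width $(1-o(1))\,hm$ is
necessary, and width $(1+o(1))\,hm$ is sufficient.
\end{itemize}
Both upper bounds are achieved with polynomial control size.
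\end{corollary}

\section{Unbounded Horizons}

\paragraph{\bf Moving cycles.}

A one-counter automaton cannot keep many different cycles apart, because a cycle
with more room can be moved onto a cycle with less. A \emph{cycle} $\gamma$ is a
non-empty path of states that ends in the state where it starts. Let
$\down(\gamma)$ and $\up(\gamma)$ be the least values of $c - \lo(q)$ and
$\hi(q) - c$, respectively, over its states $(q,c)$. The \emph{slack} of
$\gamma$ is $\down(\gamma) + \up(\gamma)$. Its \emph{anchor} is the first state
at which $\down(\gamma)$ is attained.

\begin{lemma}
\label{lem:insert}
Suppose that the anchors of $\gamma$ and $\gamma'$ have the same location, and
that the slack of $\gamma'$ is at least that of $\gamma$. Then the transitions
of $\gamma'$, read from its anchor, also form a cycle at the anchor of $\gamma$.
\end{lemma}
\begin{proof}
Add $\down(\gamma) - \down(\gamma')$ to all counter values of $\gamma'$. The
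anchors now coincide. The new value of $\down$ is $\down(\gamma) \ge 0$, and the
new value of $\up$ is $\up(\gamma') + \down(\gamma') - \down(\gamma) \ge
\up(\gamma) \ge 0$.
\qed
\end{proof}

\begin{theorem}
\label{thm:exact}
A bounded one-counter automaton with language $Q_m$ has at least $2^m/m$
locations. Hence a two-clock timed automaton with language $Q_m$ has control
size $\Omega((2^m/m)^{1/3})$, whatever its width.
\end{theorem}
\begin{proof}
Let $N$ exceed the number of states. For each $u \in \{0,1\}^m$, take an
accepting run on the word with input $u^N$. After the first $m$ letters, every
letter of this word has two equal components. Among the states reached after $m,
2m, \dots, Nm$ letters, two coincide. This gives a cycle $\gamma_u$ whose input
is a non-empty power of $u$.

Suppose that the anchors of $\gamma_u$ and $\gamma_{u'}$ have the same location,
and, by symmetry, that $\gamma_{u'}$ has at least as much slack. By
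Lemma~\ref{lem:insert}, we can insert $\gamma_{u'}$ into the run for $u$. The
new word is in $Q_m$, its input starts with $u$, and all later letters have equal
components. So its input has period $m$, and every factor of length $m$ is a
rotation of $u$. But this input contains a rotation of $u'$. Hence words that
are not rotations of each other give different locations, and there are at least
$2^m/m$ such words. The second claim follows from Lemma~\ref{lem:t2c}.
\qed
\end{proof}

\paragraph{\bf Durations.}

Lemma~\ref{lem:insert} also implies that the gains of accepting runs have a
period that can be written with polynomially many bits.

\begin{lemma}
\label{lem:period}
Let $G$ be the set of gains of the accepting runs of a bounded one-counter
automaton with $s$ locations and bound $b$, and let $K = s(b+1)b$. There is a $P
\in [1,K^s]$ such that, for all $N \ge K(K+P)$, we have $N \in G$ if and only if
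$N + P \in G$.
\end{lemma}
\begin{proof}
There are at most $s(b+1)$ states. So a simple cycle has gain at most $K$, and a
path that repeats no state has gain less than $K$. For each location $q$,
consider the simple cycles of positive gain whose anchor has location $q$. If
there are any, let $\gamma_q$ be one of largest slack. Let $P$ be the product of
the gains of the cycles~$\gamma_q$.

Take an accepting run of gain $N \ge K$, and delete simple cycles from it until
no state repeats. One of the deleted cycles has positive gain. The original run
visits its anchor, in some location $q$, and by Lemma~\ref{lem:insert} we can
insert any number of copies of $\gamma_q$ there. Therefore:
\begin{equation}
\label{eq:pump}
N \in G \text{ and } N \ge K \quad \Longrightarrow \quad N + P \in G.
\end{equation}

Conversely, let $N \ge K(K+P)$ and $N + P \in G$. Take a shortest accepting run
whose gain $N'$ is at least $K$ and is congruent to $N$ modulo $P$. Label each
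of its states with the gain so far, identifying two gains if they are both at
least $K$ and are congruent modulo $P$. There are $K+P$ labels. No state occurs
twice with the same label, since otherwise we could shorten the run. So the run
has fewer than $s(b+1)(K+P)$ transitions, and $N' < K(K+P) \le N$. Repeated use
of~\eqref{eq:pump} now gives $N \in G$.
\qed
\end{proof}

The \emph{duration inclusion} problem asks, for timed automata $\A$ and $\B$,
whether $\dur(\A) \subseteq \dur(\B)$. \emph{Duration equality} is defined in
the same way. The following lemma is a three-clock form of the results
of~\cite{ALM23,DL26}. We prove it in Appendix~\ref{app:hard}.

\begin{lemma}
\label{lem:hard}
Duration inclusion and duration equality are coNEXPTIME-complete for three-clock
timed automata.
\end{lemma}

\begin{theorem}
\label{thm:dur}
Duration inclusion and duration equality are PSPACE-complete for two-clock timed
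automata.
\end{theorem}
\begin{proof}
A final location is unreachable if and only if $\dur(\A) = \emptyset$, so
hardness follows from~\cite{FJ13}.

For the upper bound, note that if $\dur(\A)$ meets $(N,N+1)$, then it contains
this interval. Indeed, we may apply to the time stamps of a run any increasing
bijection $\phi$ of $\mathbb R$ with $\phi(0) = 0$ and $\phi(t+1) = \phi(t)+1$,
and this preserves all guards. So $\dur(\A)$ is described by the sets $G_0(\A)$
and $G_1(\A)$ of gains of the runs that end in $F_0$ and $F_1$ in
Lemma~\ref{lem:t2c}. Inclusion holds if and only if $G_i(\A) \subseteq G_i(\B)$
for both $i$.

By Lemma~\ref{lem:period}, each of these sets is periodic beyond a threshold,
and the period and the threshold have polynomially many bits. If inclusion
fails, then there is a witness $N$ below the larger threshold plus the product
of the two periods. We try all numbers $N$ with the required number of bits.
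Whether $N \in G_i(\A)$ is a reachability question for $\A$ with an extra clock
that is never reset, so it can be decided in polynomial space~\cite{AD94}. The
same holds for~$\B$. Equality is a pair of inclusions.
\qed
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:c2t}}
\label{app:c2t}

We use a clock $x_i$ for each counter, and a further clock $z$. The state
$(q,c)$ is represented by entering location $q$ with $z = 0$ and $x_i = c_i$.
The initial and final locations are those of $\CA$. A transition $(q,a,p,q')$ is
replaced by a gadget of constant size. First, $\eps$-edges reset each clock
$x_i$ exactly once, in either order, under the guard $x_i = b - p_i$. Then an
edge labelled $a$ checks that $z = b$ and that $(x_1, \dots, x_d)$ is in the box
of $q'$. This edge resets $z$ and enters $q'$.

The reset of $x_i$ must happen when $z = b - p_i - c_i$. This lies in $[0,b]$ if
and only if $c_i + p_i$ does, and in that case we have $x_i = c_i + p_i$ when $z
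= b$. So the gadget can be completed exactly when the transition can be taken,
it produces the correct state, and it takes $b$ time units.

\section{Proof of Lemma~\ref{lem:t2c}}
\label{app:t2c}

\paragraph{\bf Normal form.}

Call the clocks $x$ and $y$. We make three changes, which preserve $L(\A)$ and
$\dur(\A)$, and which keep the control size in $O(n)$.
\begin{itemize}
\item We add a new location with no outgoing edges, and make it the only final
one. Each edge into an old final location gets a copy that enters the new
location and resets only $y$. If the initial location was final, then it also
gets an edge to the new location that resets $y$, with label $\eps$ and guard $x
= y = 0$.
\item An edge that resets both clocks is replaced by an edge that resets $y$,
followed by an $\eps$-edge with guard $y = 0$ that resets $x$.
\item We store a flag for each clock in the location. In non-final locations, an
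$\eps$-edge may reset a clock that is equal to $M+1$, and set its flag. While
the flag is set, the original guards treat that clock as larger than $M$. An
original reset clears the flag.
\end{itemize}
After the last change, we lose no words or durations if we consider only the
runs in which both clocks stay in $[0,M+1]$.

\paragraph{\bf Abstract runs.}

The constants of $\A$, together with $0$ and $M+1$, divide the real interval
$[0,M+1]$ into $O(n)$ points and open intervals. We call these \emph{cells}, and
order them from left to right. An \emph{abstract state} is a tuple
$(l,I,J,\tau_x,\tau_y)$, where $l$ is a location, $I$ and $J$ are cells, and
$\tau_x$ and $\tau_y$ are the times of the last resets. We require a
\emph{witness}, which is a time $t$ with $t - \tau_x \in I$ and $t - \tau_y \in
J$. A witness exists if and only if $\tau_y - \tau_x$ lies in the difference set
$I - J$. The initial abstract state has $I = J = \{0\}$ and $\tau_x = \tau_y =
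0$. We allow the following steps between abstract states.
\begin{itemize}
\item A silent step replaces $(I,J)$ by $(I',J')$, where $I \le I'$ and $J \le J'$.
\item An edge whose guard contains $I \times J$ updates the location. If it
resets $y$, then it also replaces $\tau_y$ by some $\tau'_y \in \tau_y + J$, and
replaces $J$ by $\{0\}$. Resets of $x$ are symmetric.
\end{itemize}

Every run of $\A$ that stays in $[0,M+1]$ gives an abstract run. Conversely,
split an abstract run into phases at its resets, and in each phase choose one
witness for each pair of cells that occurs. These witnesses are increasing,
because whenever the pair changes, one of its cells strictly increases. The
first pair of a phase contains $\{0\}$, so its only witness is the time of the
preceding reset, or $0$. If the phase ends by resetting $y$, then we choose
$\tau'_y$ as the witness for its last pair. This is allowed because $\tau'_y -
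\tau_y \in J$, and because the next abstract state has a witness, which means
that $\tau'_y - \tau_x \in I$. We treat $x$ in the same way. The chosen times
give a run of $\A$ with the same edges. If it is accepting, then its duration is
the last value of $\tau_y$.

\paragraph{\bf The counter.}

Let $c = \lfloor \tau_y \rfloor - \lfloor \tau_x \rfloor$, so that $|c| \le
M+1$. Let $\theta$ record the order, including ties, between $0$ and the
fractional parts of $\tau_x$ and $\tau_y$. There are six possibilities for
$\theta$. The locations of $\CA$ are the $O(n^3)$ tuples $(l,I,J,\theta)$, and
its counter holds $c + M + 1$.

Depending on $\theta$, the number $\tau_y - \tau_x$ is equal to $c$, lies in
$(c,c+1)$, or lies in $(c-1,c)$. Since $I - J$ is an interval with integer
endpoints, the values of $c$ for which a witness exists form an interval. This
interval, shifted by $M+1$, is the box of the location.

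Steps without a reset leave $c$ and $\theta$ unchanged. A reset of $y$ adds $p =
\lfloor \tau'_y \rfloor - \lfloor \tau_y \rfloor \ge 0$ to $c$, and produces a
new order $\theta'$. Whether $\tau'_y - \tau_y \in J$ depends only on $p$ and on
how the fractional parts of $\tau'_y$ and $\tau_y$ compare. The ways in which a
new fractional part can be placed among $0$ and the two old ones depend only on
$\theta$. So the set of possible pairs $(p,\theta')$ depends only on $J$ and
$\theta$, and we add a transition for each pair. Resets of $x$ are symmetric,
and have $p \le 0$.

By induction on length, the runs of $\CA$ are exactly the images of the abstract
runs. The gain of a run is $\lfloor \tau_y \rfloor$. The final locations are
those in which $l$ is final. We put such a location in $F_0$ if $\theta$ says
that $\tau_y$ is an integer, and in $F_1$ otherwise.

\section{Proof of Lemma~\ref{lem:hard}}
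\label{app:hard}

\paragraph{\bf Membership.}

This is the argument of~\cite{ALM23}. Add a clock that emits a letter once per
time unit. The region construction then gives unary finite automata of
exponential size for the sets $\{N \in \nats : N \in \dur(\A)\}$ and $\{N \in
\nats : (N,N+1) \subseteq \dur(\A)\}$, which determine $\dur(\A)$. Inclusion of
unary finite automata is in coNP~\cite{SM73}.

\paragraph{\bf From formulas to machines.}

For hardness, we scale up the encoding by primes of Stockmeyer and
Meyer~\cite{SM73}. An instance of succinct 3-SAT is a circuit that maps each $j
\in \{0,1\}^n$ to the $j$th clause of a 3-CNF formula with at most $2^n$
variables. Deciding whether this formula is satisfiable is
NEXPTIME-complete~\cite[Chapter~20]{Pap94}. We say that $N \in \nats$ encodes
the assignment in which variable $i$ is true if and only if the $i$th prime
divides $N$. Every assignment is encoded by some $N$.

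The primes involved have $O(n)$ bits. So a deterministic Turing machine can
compute, from $j$, the three primes and signs of clause $j$ in polynomial space.
Let $H$ be a number with polynomially many bits that exceeds its running time.
We build an $m$-bit machine, with initial state $0$, whose state holds a
configuration of the Turing machine, a step counter that stops at $H$, and three
residues that are initially $0$.

The first step guesses $j$. The next $H-1$ steps run the Turing machine,
repeating its last configuration once it halts. After that, each non-final step
increments the residues modulo the three primes. The only final rule applies
when the step counter is $H$ and the residues falsify the clause, and it leads
to a state with no successors. All rules have circuits of polynomial size. The
lengths of the accepting runs are exactly the numbers $H + N + 1$ for which $N$
encodes an assignment that falsifies the formula.

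\paragraph{\bf From machines to three clocks.}

Pad all circuits to have exactly $g$ gates, and let $b = 2^m 8^{g+1}$. A
two-counter automaton with bound $b$ stores the state of the machine in its first
counter, and it simulates a step as follows, using Lemma~\ref{lem:sum}.
\begin{itemize}
\item It chooses $\xi$ using $2m+2g$ transitions. These subtract $X$ from the
first counter, and add $Y + 2^m \sum_i \alpha_i \xi_i$ to the second.
\item The location that it reaches has the box $\{0\} \times [2^m S, 2^m S + 2^m
- 1]$. One transition then subtracts $2^m S$ from the second counter.
\item For each $i \in [0,m-1]$, one transition moves either $0$ or $2^i$ from
the second counter to the first. The location that it reaches has the box $[0,b]
\times \{0\}$. This is the initial location if the rule is not final, and the
final location otherwise.
\end{itemize}
The boxes force $X$ to be the current state, force $C(X,Y) = 1$, and force the
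first counter to end at $Y$. Each step takes exactly $D = 3m+2g+1$ transitions.

By Lemma~\ref{lem:c2t}, we obtain a three-clock automaton $\B$ whose durations
are the numbers $bD(H+N+1)$ for which $N$ encodes a falsifying assignment. There
is a one-clock automaton $\A$, with two edges, such that $\dur(\A) =
\{bD(H+N+1) : N \in \nats\}$. Both $\dur(\A) \subseteq \dur(\B)$ and $\dur(\A) =
\dur(\B)$ hold if and only if the formula is unsatisfiable.

\end{document}
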